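# A Complexity Dichotomy for Approximating Mixing-Regularized Average-Reward Q-Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Roger et al. (2026) regularize an average-reward MDP toward a mixing policy, and compute the regularized fixed point in a number of iterations proportional to an effective horizon. We ask how well *any* algorithm can do when the MDP is given explicitly, with rational data in binary. For the α-divergences with fixed rational α, the answer changes at α = 1. For α < 1, the fixed point can be approximated in polynomial time. For α ≥ 1, which includes the Shannon entropy and χ², it is PosSLP-hard to return an estimate whose span error is at most 99% of that of the zero function. Here PosSLP is the problem of finding the sign of an integer given by an arithmetic circuit, which is not known to be in P or NP. Hardness holds with three actions, rewards in [0,1], any fixed rational temperature below an explicit threshold, and a uniform reference policy that mixes in two steps. It extends to every smooth bounded f-divergence whose domination profile decays at least stretched-exponentially. For α = 1 the lower bound is tight: approximating the fixed point is polynomial-time Turing equivalent to PosSLP.

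## 1 Introduction

Regularization is usually expected to make a control problem easier. Roger et al. (2026) make this precise in the average-reward setting. If a reference policy mixes in $m$ steps with constant $\beta$, and the greedy policies dominate it by a factor $\bar\gamma$, then the regularized Bellman operator contracts in span over a horizon

$$H_{\rm eff}=m/(\beta\bar\gamma^{\,m-1}).$$

Their Q-iteration takes $O(H_{\rm eff}\log(e_0/\varepsilon))$ sweeps from an initial error $e_0$, and their learning and planning bounds are polynomial in $H_{\rm eff}$. Among the α-divergences, they single out the window $0<\alpha\le1$.

For α = 1, however, $H_{\rm eff}$ can be doubly exponential in the length of the input, even though the unregularized MDP is solved exactly by linear programming. This leads to the question:

*How far can a different algorithm reduce the dependence on $H_{\rm eff}$, and for which regularizers can the fixed point be approximated efficiently at all?*

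Our contributions are the following.

- **A polylogarithmic upper bound.** For efficiently evaluable regularizers, convex programming replaces $H_{\rm eff}$ by a polynomial in $\log H_{\rm eff}$, given a bound on it. This is polynomial time for every rational α < 1 (Theorem 1).
- **Inapproximability.** For α ≥ 1, and more generally for smooth bounded f-divergences with a rapidly decaying profile, even a 1% reduction of the initial error is PosSLP-hard. So is any fixed additive approximation, better than 1/2, of the regularized optimal policy or of the time it spends in a given set. This holds with $m=2$, $\beta=1/3$ and a fixed temperature below an explicit threshold (Theorem 2).
- **A matching algorithm.** For α = 1, polynomially many exact arithmetic operations suffice, so PosSLP is the only obstacle (Theorem 3).

Unless PosSLP ∈ P, the endpoint α = 1 is therefore computationally different from the rest of the window.

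## 2 Background

### 2.1 Regularized average-reward MDPs

The MDP has $n\ge2$ states, finitely many actions, transition kernel $P=(p(s'|s,a))$ and rewards $r\in[0,1]$. A policy π has state kernel $P_\pi$. We write $\|u\|_{\rm sp}=\max u-\min u$ and $\|Q\|_{\rm asp}=\max_s\|Q(s,\cdot)\|_{\rm sp}$.

**Assumption 1 (Doeblin reference policy).** The policy μ has full support. There are $m\ge1$, $\beta>0$ and a full-support distribution ν such that, from every state-action pair, the law of the state $m$ steps later under μ is at least βν.

The regularizer is $\Omega_s(\pi)=\sum_a\mu(a|s)f(\pi_a/\mu(a|s))$. Here $f:[0,\infty)\to[0,\infty]$ is closed and convex, $f(1)=0$, and $f$ is $C^3$ with $f''>0$ on $(0,\infty)$. The α-divergence has $f(x)=(x^\alpha-\alpha x+\alpha-1)/(\alpha(\alpha-1))$, extended by continuity in α. The case α = 1 is $\mathrm{KL}(\pi\|\mu)$.

At temperature $\tau>0$, set $\Omega^*(q)=\max_\pi\{\langle\pi,q\rangle-\tau\Omega_s(\pi)\}$, applied state by state. The maximizer, called the greedy policy, is unique and equals $\nabla\Omega^*(q)$. The *domination profile* of Roger et al. is

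$$\gamma(R)=\inf\{\pi_Q(a|s)/\mu(a|s):\ \|Q\|_{\rm asp}\le R,\ s,\ a\},$$

where $\pi_Q$ is greedy for $Q$. Their constant is $\bar\gamma=\gamma(\|Q^*\|_{\rm asp}+2e_0)$.

A *solution* is a $Q^*$ with $r+P\Omega^*(Q^*)=Q^*+\rho\mathbf 1$. Under Assumption 1, solutions exist and the gain ρ is unique. If $\gamma>0$ everywhere, $Q^*$ is unique up to a constant (Roger et al., 2026, Theorem G.1 and Remark F.1).

We mostly use the state form

$$F(V)=\Omega^*(r+PV),\qquad V^*=\Omega^*(Q^*),\qquad F(V^*)=V^*+\rho\mathbf 1.$$

The map $F$ is convex and monotone, and commutes with adding constants. Its Jacobian $P_V$ is the state kernel of the greedy policy for $r+PV$. Since $\langle\mu_s,q\rangle\le\Omega^*(q)\le\max q$, we have $\rho\in[0,1]$. Also $\|r+PV-Q^*\|_{\rm sp}\le\|V-V^*\|_{\rm sp}$, so it is enough to approximate $V^*$.

### 2.2 Computational problems

Fix $f$. An instance of **Fix** consists of rational $p,r,\mu,\tau,\varepsilon$, of total binary length $L$, satisfying Assumption 1. The task is to output a rational $Q$ with $\|Q-Q^*\|_{\rm sp}\le\varepsilon$ for some solution $Q^*$.

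A straight-line program of length $k$ is a sequence $N_0=1,N_1,\dots,N_k$, each term being the sum, difference or product of two earlier ones. **PosSLP** asks whether $N_k>0$. Replacing $N_k$ by $2N_k-1$, we may assume that $N_k\ne0$.

Polynomial time with a PosSLP oracle equals polynomial time with unit-cost exact arithmetic and comparisons (Allender et al., 2009). The sum-of-square-roots problem reduces to PosSLP.

## 3 Main Results

Proofs are given in Appendices A to C.

### 3.1 Polylogarithmic dependence on the horizon

**Lemma 1 (From residual to distance).** Let $\mathsf P$ be an irreducible $n\times n$ stochastic matrix whose nonzero entries are at least θ. If $\mathsf Pe\le e+\zeta\mathbf 1$, then $\|e\|_{\rm sp}\le\zeta(2/\theta)^n$.

We have $P_\mu V^*\le V^*+\mathbf 1$, and the nonzero entries of $P_\mu$ are at least $2^{-L}$. Hence every solution satisfies

$$\|V^*\|_{\rm sp}\le R_0:=2^{n(L+1)},\qquad \|Q^*\|_{\rm asp}\le R_0+1.\tag{1}$$

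**Theorem 1 (Upper bound).** Suppose that $\Omega^*$ can be evaluated to $b$ bits in time polynomial in $b$ and in the length of its data.

(i) The gain ρ can be approximated within ε in time $\mathrm{poly}(L)$.

(ii) Given an integer $b_0\ge0$ with $\gamma(\|Q^*\|_{\rm asp})\ge2^{-b_0}$, Fix can be solved in time $\mathrm{poly}(L,b_0)$.

(iii) If $m=1$, Fix can be solved in time $\mathrm{poly}(L)$.

For $m\ge2$, any $b_0\ge\log_2H_{\rm eff}$ is admissible. By (1), Fix is in polynomial time whenever $\log(1/\gamma(R))$ is bounded by a fixed polynomial in $\log(2+R/\tau)$.

### 3.2 Inapproximability

**Theorem 2 (Lower bound).** Let μ be uniform on the three actions $\{+,-,\mathsf{quit}\}$. Fix $f$ with $f(0)<\infty$ and a rational τ such that

- $\omega_0:=\tau\,\Omega(\tfrac12,\tfrac12,0)<1$;
- $\gamma(R)\le\exp(-R^\kappa)$ for some $\kappa>0$ and all large $R$.

Given a straight-line program of length $k\ge1$ whose output is nonzero with sign $w$, one can construct in polynomial time an MDP with $O(k^2)$ states and rewards in $[0,1]$. It satisfies Assumption 1 with $m=2$ and $\beta=1/3$, and has a marked state $o$ and disjoint sets of states $C^+,C^-$. Every solution $Q^*$, with greedy policy $\pi^*$, has the following properties.

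(i) *Values:* $\|Q^*\|_{\rm sp}\ge2^k$, and every $Q$ with $\|Q-Q^*\|_{\rm sp}\le(1-2^{-k})\|Q^*\|_{\rm sp}$ satisfies $Q(o,w)>Q(o,-w)$.

(ii) *Policy:* $\pi^*(w|o)\ge1-2^{-k}$.

(iii) *Long-run behavior:* every stationary distribution of $P_{\pi^*}$ gives $C^w$ mass at least $1-2^{-k}$.

The estimate $Q=0$ has error $\|Q^*\|_{\rm sp}$. By (i), improving on it by any constant factor is already PosSLP-hard. Transitions can be sampled efficiently from the model, so polynomial-time randomized learners are also excluded, unless PosSLP ∈ BPP.

The proof has two steps. Near a tie between two actions, the regularized maximum is a mean plus a square. This lets two regions of the MDP evaluate a circuit, and their gains then differ by a doubly exponentially small amount of sign $w$.

The second step uses the profile. The worse region can make up its deficit only through the quit action, so its value must stay low enough for that action to matter. If γ decays quickly, this value is only exponentially large, and we can push the value of the better region far above it.

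### 3.3 A matching algorithm for the KL divergence

**Theorem 3 (Tightness).** For α = 1, Fix can be solved with $\mathrm{poly}(L)$ exact arithmetic operations and comparisons. It can therefore be solved in polynomial time with a PosSLP oracle.

The algorithm runs soft policy iteration inside a small box. Its error converges doubly exponentially between at most $n^2$ critical scales. The outcome either locates $V^*$ or gives a cut for the ellipsoid method.

## 4 Instances

For fixed rational α, $\Omega^*$ can be evaluated by bisection on its normalizer, and its profile is bounded in Roger et al. (2026, Theorem K.1). Combining these facts with Theorems 1 to 3 gives the following classification.

**Corollary 1 (Dichotomy).** For fixed rational α, Fix has the complexity shown below. Unless PosSLP ∈ P, it is solvable in polynomial time if and only if α < 1.

| | α < 1 | α = 1 | α > 1 |
|---|---|---|---|
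| $\gamma(R)$ | $\ge(1+(1-\alpha)R/\tau)^{-1/(1-\alpha)}$ | $\Theta(e^{-R/\tau})$ for fixed μ | $0$ for large $R$ |
| Fix | polynomial time | Turing equivalent to PosSLP | PosSLP-hard |

The temperature τ = 1 is admissible in Theorem 2 for both KL ($\omega_0=\log\frac32$) and χ² ($\omega_0=\frac14$).

On the KL instances of Theorem 2, with $Q_0=0$, bound (1) gives $\log\log H_{\rm eff}\le\mathrm{poly}(L)$. Thus the dependence on $H_{\rm eff}$ in Corollary 1 of Roger et al. can be improved to polylogarithmic. It cannot be improved to a polynomial in $\log\log H_{\rm eff}$, in bit operations, unless PosSLP ∈ P. By Theorem 1(iii), $m=2$ is the smallest mixing horizon at which this can happen.

## 5 Related Work

**Regularized control.** Geist et al. (2019) develop discounted regularized MDPs, and Neu et al. (2017) express the entropy-regularized gain as a convex program. Friedland and Gaubert (2018) obtain a similar program for the spectral radius of a nonnegative tensor. Theorem 1(i) is of this known kind, whereas our lower bound concerns the fixed point itself. Labbi et al. (2026) find a gap between KL and α < 1 in the guarantees of a policy gradient method. Corollary 1 separates the two problems, for all algorithms.

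**PosSLP in decision problems.** Exact value comparison is PosSLP-hard for concurrent stochastic games (Asadi & Chatterjee, 2026) and PosSLP-complete for polytopic s-rectangular discounted robust MDPs (arXiv:2612.22698). Closest to Theorem 2, Etessami and Yannakakis (2009, 2010) prove that coarse approximation is hard for recursive Markov chains and three-player equilibria. We borrow their strategy of amplifying a doubly exponentially small gap. Here the amplification occurs in a finite MDP with one controller and a convex Bellman operator. PosSLP lies in $\mathsf{BPP}^{\mathsf{PP}}$ (Meiburg, 2026), and is NP-hard under randomized reductions assuming an algebraic conjecture (Bürgisser & Jindal, 2023).

**Techniques.** Representing numbers as differences and products as squares follows Tarasov and Vyalyi (2005). Replacing a square by a smooth function at tiny scales follows Miltzow and Schmiermann (2021). Theorem 3 draws on optimization over small balls (Carmon et al., 2020), monotone pivoting (Chandrasekaran, 1970) and the counting of critical scales (Vavasis & Ye, 1996).

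## 6 Discussion and Limitations

Theorem 2 is an unconditional reduction, but it rules out efficient algorithms only if PosSLP is hard. Its instances have exponentially small transition probabilities and an exponentially large span. This is unavoidable for KL, since a known polynomial bound on $\|Q^*\|_{\rm asp}/\tau$ makes Theorem 1 polynomial.

The hardness concerns the distance to the fixed point, which is the criterion of Roger et al., and the behavior of its greedy policy. It does not concern finding some policy with nearly optimal gain. We have no matching upper bound for α > 1, and we do not classify profiles that decay faster than quasi-polynomially but more slowly than a stretched exponential.

## A Proofs for Subsection 3.1

*Proof of Lemma 1.* Let $u=e-\min e$. If $\mathsf P(s,s')>0$, then $\theta u(s')\le u(s)+\zeta$, so $u(s')+\zeta\le(2/\theta)(u(s)+\zeta)$. Apply this along a path of fewer than $n$ edges from a minimizer of $e$ to a maximizer. □

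*Proof of Theorem 1.* The function $\Phi(V)=\max_s(F(V)-V)(s)$ is convex, and $\Phi(V^*)=\rho$. For any $V$, evaluating at a maximizer of $V^*-V$ and using monotonicity gives $\Phi(V)\ge\rho$.

A convex function given by an approximate evaluation oracle can be minimized over a box, within ζ, in time polynomial in the dimension, the length of the box and $\log(1/\zeta)$ (Grötschel et al., 1988, Theorem 4.3.13). By (1), the box $[-1,R_0+1]^n$ contains a translate of $V^*$ at distance at least 1 from its boundary. We obtain $V$ with $\Phi(V)\le\rho+\zeta$, which proves (i).

Let $e=V-V^*$. By convexity,

$$P_{V^*}e\le F(V)-F(V^*)\le e+\zeta\mathbf 1.$$

In case (ii), $P_{V^*}$ has the support of $P_\mu$, and its nonzero entries are at least $\theta=2^{-L-b_0}$. In case (iii), every $p(s'|s,a)$ is positive, and we take $\theta=2^{-L}$. Lemma 1 with $\zeta=\varepsilon(\theta/2)^n$ concludes. □

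## B Proof of Theorem 2

Constants in this appendix depend only on $f$ and τ. Let $M(x,y)$ be the maximum defining $\Omega^*(x,y,0)$, restricted to policies that never quit. Let $\Gamma(R)=\frac13\int_R^\infty\gamma$. By hypothesis, $\Gamma(R)\le\exp(-R^{\kappa/2})$ for large $R$.

### B.1 The regularized backup

**Lemma B.1.** (i) We have $M(x,y)=\frac{x+y}2-\omega_0+h(x-y)$, where $0\le h(t)\le|t|/2$ and $|h(t)-ct^2|\le C_0|t|^3$ for constants $c,C_0>0$.

(ii) We have $\Omega^*(x,y,0)\ge M(x,y)$. If $x,y\ge R\ge0$, then $\Omega^*(x,y,0)\le M(x,y)+\Gamma(R)$.

*Proof.* (i) Let $\omega(u)=\tau\Omega(\frac12+u,\frac12-u,0)$. This function is even and convex, and is $C^3$ near 0 with $\omega''(0)=6\tau f''(3/2)>0$. Then

$$h(t)=\max_{|u|\le1/2}\{ut-\omega(u)+\omega(0)\},$$

which gives $0\le h\le|t|/2$. Near 0, $h'=(\omega')^{-1}$ is $C^2$. Taylor's formula gives the cubic bound there, with $c=1/(2\omega''(0))$, and the linear bound extends it to all $t$.

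(ii) The first inequality is immediate. For the second, the optimality conditions give $\pi_a(q)=\frac13\varphi((q_a-\zeta)/\tau)$, where φ is non-decreasing and ζ is a normalizer.

Suppose $q_3=q_3'=0$, $q_1,q_2\ge R$ and $\|q'\|_{\rm sp}\le R$, so that $q\ge q'$. If $\pi_3(q)>\pi_3(q')$, then $\zeta<\zeta'$. This forces $\pi(q)\ge\pi(q')$ in every coordinate, which is impossible for two distinct distributions. Taking the infimum over $q'$, and using the symmetry of the actions, gives $\pi_3(q)\le\gamma(R)/3$.

Since Ω is continuous on the simplex, $\Omega^*(x,y,-t)\to M(x,y)$ as $t\to\infty$. Hence

$$\Omega^*(x,y,0)-M(x,y)=\int_0^\infty\pi_3(x,y,-t)\,dt\le\Gamma(R).\qquad\square$$

### B.2 The construction

Let $K=k+1$ and $D=2k+2$. Fix a rational constant $\sigma>0$ with

$$\sigma\le(1-\omega_0)/2,\qquad c\sigma\le1/4,\qquad 2C_0\sigma/c\le1/8.$$

**Quadratic maps.** We define maps $B_2,\dots,B_D$ on $\mathbb R^{\{0,\dots,k\}}$. The first $k+1$ of them are $x\mapsto x_0x$. The remaining $k$ follow the program. The map for gate $i$ multiplies every coordinate other than $i$ by $x_0$. It sets coordinate $i$ to $x_ax_{a'}$ if $N_i=N_aN_{a'}$, and to $x_0(x_a\pm x_{a'})$ if $N_i=N_a\pm N_{a'}$. In every case,

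$$B_j(x)_i=\langle\ell_{ji},x\rangle\langle\ell'_{ji},x\rangle,\qquad\|\ell_{ji}\|_1=1,\quad\|\ell'_{ji}\|_1\le2.$$

**States and rewards.** For $\varsigma\in\{+,-\}$, the region $C^\varsigma$ has states $(j,i,b)$, with layer $1\le j\le D$, coordinate $0\le i\le k$ and sign $b=\pm$. Its root is $o^\varsigma=(D,k,\varsigma)$. There are two more states, $o$ and $z$.

Rewards depend only on the state. They are 1 at the two states $(1,0,+)$, $1-\sigma$ elsewhere in the regions, and 0 at $o$ and $z$.

**Transitions.** For $u\in[-1,1]^K$, let $p_u^j$ put mass $(1+bu_i)/(2K)$ on the state $(j,i,b)$ of the current region.

- At $(j,i,b)$ with $j\ge2$, action ± follows $p^{j-1}_{\pm u}$, where $u=(\ell_{ji}+b\ell'_{ji})/4$.
- In layer 1, both actions ± lead to the root of the current region.
- At $o$, action ± leads to $o^\pm$.
- The quit action, and every action at $z$, follow the distribution ν. It puts mass $1-\delta$ on $z$ and spreads mass δ uniformly over the other states. The parameter δ is chosen in B.4.

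After any first transition, μ quits with probability 1/3. So Assumption 1 holds with $m=2$ and $\beta=1/3$.

### B.3 The regions evaluate the circuit

Write $p_\pm$ for the transition laws of the actions ± at a state. Define

$$v=r+M(0,0)\ \text{ on layer 1},\qquad v=r+M(p_+v,p_-v)\ \text{ on higher layers}.$$

This function is the same in both regions. By Lemma B.1(i), $\sigma j\le v\le j$ on layer $j$. Set $g^\varsigma=v(o^\varsigma)/D\in[\sigma,1]$.

**Lemma B.2.** The difference $g^+-g^-$ has sign $w$, and $|g^+-g^-|\ge\exp(-2^{O(k)})$.

*Proof.* Let $x^j_i=v(j,i,+)-v(j,i,-)$, and let $\bar v_j$ be the average of $v$ over layer $j$. Then $p^j_uv=\bar v_j+\langle u,x^j\rangle/(2K)$. So, for $j\ge2$,

$$v(j,i,b)=1-\sigma-\omega_0+\bar v_{j-1}+h\!\left(\frac{\langle\ell_{ji}+b\ell'_{ji},\,x^{j-1}\rangle}{4K}\right).\tag{2}$$

Rescale by $\xi^j=cx^j/K^2$. Subtracting the two signs in (2) and using Lemma B.1(i) gives

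$$\Big\|\xi^j-\tfrac14B_j(\xi^{j-1})\Big\|_\infty\le C\|\xi^{j-1}\|_\infty^3,\qquad C=2C_0K/c^2.\tag{3}$$

Initially $\xi^1=t_0\mathbf e_0$, where $t_0=c\sigma/K^2\le1/4$ and $Ct_0\le1/8$.

*The first $k+1$ maps.* By (2), the coordinates $i\ne0$ stay exactly zero. By (3), each map sends coordinate 0 from a value $t'\in(0,t_0]$ into $[t'^2/8,\,t'^2]$. We thus reach $t\mathbf e_0$ with

$$(t_0/8)^{2^{k+1}}\le t\le t_0^{2^{k+1}},\qquad Ct\le4^{-2^{k+1}}.$$

*The gates.* Without the error in (3), the vector after gate $i$ would be

$$4(t/4)^{2^i}(N_0,\dots,N_i,0,\dots,0).$$

On the sup-norm ball of radius $a$, the map $B_j/4$ is bounded by $a^2/2$ and is $a$-Lipschitz. By induction, both the exact and the actual vector have norm at most $t^{2^i}$ after gate $i$. Their distance $E_i$ therefore satisfies

$$E_i/t^{2^i}\le E_{i-1}/t^{2^{i-1}}+Ct,\qquad E_0=0.$$

Hence $E_k\le kCt\cdot t^{2^k}\le(t/4)^{2^k}$.

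Since $|N_k|\ge1$, the entry $\xi^D_k$ has sign $w$ and magnitude at least $3(t/4)^{2^k}=\exp(-2^{O(k)})$. Finally, $g^+-g^-=K^2\xi^D_k/(cD)$. □

### B.4 Amplification

Let $\Delta=\min\{|g^+-g^-|,\sigma/2\}$ and $\omega_1=\tau\Omega(1,0,0)$. By Lemma B.2 and the decay of Γ, there is a constant $C_1$ such that $Y=2^{C_1k}$ satisfies

$$Y\ge D,\qquad\Gamma(Y-D)<2^{-k}\Delta.\tag{4}$$

Let $Y'=Y+D+2+\omega_1$. Take $\delta=2^{-C_2k}$, with the constant $C_2$ large enough that

$$\sigma/(2\delta)-D\ge2^{k+1}Y'.\tag{5}$$

All the data have polynomial length.

Consider any solution. Let $V=V^*$, normalized by $\nu V=0$, and let $y^\varsigma=V(o^\varsigma)$. Away from $z$,

$$V+\rho=r+\Omega^*(p_+V,\,p_-V,\,0).\tag{6}$$

**Bounds within a region.** Using $\Omega^*\ge M$ in (6), induction on the layer gives $V\ge y^\varsigma+v-j\rho$ on layer $j$ of $C^\varsigma$. At the root, this yields $\rho\ge g^\varsigma\ge\sigma$. Using $\Omega^*\le\max$ for an upper bound, we obtain

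$$y^\varsigma-D\le V\le\max\{y^\varsigma,0\}+D\quad\text{on }C^\varsigma.\tag{7}$$

**The worse region is low.** Suppose $y^{-w}>Y$. By (7), both $p_+V$ and $p_-V$ are at least $Y-D$ throughout $C^{-w}$. Lemma B.1(ii) and induction on the layer give

$$V\le y^{-w}+v-j\big(\rho-\Gamma(Y-D)\big)\quad\text{on layer }j.$$

At the root, this reads $\rho-g^{-w}\le\Gamma(Y-D)$. But $\rho-g^{-w}\ge g^w-g^{-w}\ge\Delta$, which contradicts (4). Hence $y^{-w}\le Y$.

**The better region is high.** The equation at $z$ gives $V(z)=-\rho$. Since $\nu V=0$, the average of $V$ over the other states is $\rho(1-\delta)/\delta\ge\sigma/(2\delta)$. By (6) and (7), none of these values exceeds $\max\{y^+,y^-,0\}+D$. Together with (5) and $y^{-w}\le Y$, this gives

$$y^w\ge2^{k+1}Y'.$$

**Proof of (i).** At $o$, the values of $Q^*+\rho$ are $(y^+,y^-,0)$. Quitting with probability one gives $V\ge-1-\omega_1$ everywhere, and (7) gives $V\le y^w+D$. So

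$$y^w\le\|Q^*\|_{\rm sp}\le y^w+D+2+\omega_1.$$

It follows that

$$Q^*(o,w)-Q^*(o,-w)\ge y^w-Y\ge\|Q^*\|_{\rm sp}-Y'\ge(1-2^{-k-1})\|Q^*\|_{\rm sp}.$$

A perturbation of span at most $(1-2^{-k})\|Q^*\|_{\rm sp}$ cannot close this gap.

**Proof of (ii).** A greedy policy satisfies $\langle\pi,q\rangle\ge\Omega^*(q)\ge\max q-\omega_1$. Hence $(1-\pi^*(w|o))(y^w-Y)\le\omega_1$, and $y^w-Y\ge2^k\omega_1$.

**Proof of (iii).** Define $W=Y+v-jg^\varsigma$ on layer $j$ of $C^\varsigma$, and $W(o)=Y$. Choose $W(z)$ so that $\nu W=0$.

On $C^\varsigma$ we have $|W-Y|\le D$ and $r+M(p_+W,p_-W)=W+g^\varsigma$. By Lemma B.1(ii), $F(W)-W\le g^\varsigma+\Gamma(Y-D)$ there. At $o$, $F(W)-W\le0$. At $z$, it equals $-W(z)\le2\delta(Y+D)\le\sigma/2$, by (5). Since $g^w\ge\sigma$, these bounds combine into

$$F(W)-W\le g^w+\Gamma(Y-D)-\Delta\,\mathbf 1_{\{s\notin C^w\}}.$$

By convexity, $F(W)-W\ge\rho+(P_{\pi^*}-I)(W-V)$. Average both inequalities under a stationary distribution $d$, and use $\rho\ge g^w$. This gives $\Delta\,(1-d(C^w))\le\Gamma(Y-D)$, and (4) concludes. □

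## C Proof of Theorem 3

### C.1 Setting and linearizations

Divide $r$, $V^*$, ρ and ε by τ, so that

$$F(V)(s)=\log\sum_a\mu(a|s)\exp\big(r(s,a)+(PV)(s,a)\big).$$

Choose $R=2^{\mathrm{poly}(L)}$ bounding the rewards and $\|V^*\|_{\rm sp}$, and normalize $\min V^*=0$. Set

$$\eta=\min\{\varepsilon/2,\ 1/(32n^2)\},\qquad\theta=2^{-L-1}e^{-2R-4}.$$

For $y\in[-2,R+2]^n$, the kernel $P_y$ is irreducible and its nonzero entries are at least 2θ. Choose an integer $Z=2^{\mathrm{poly}(L)}$ with $2^{-Z}(2/\theta)^n\le\eta/2$, and let $\zeta=2^{-Z}/4$.

A *linearization* at such a point $y$ is a rational affine map $G(V)=\mathsf c+\mathsf PV$, with $\mathsf P$ stochastic, satisfying

$$G\le F\ \text{everywhere},\qquad G(y)\ge F(y)-\zeta,\qquad e^{-\zeta}P_y\le\mathsf P\le e^{\zeta}P_y.$$

To construct one, take a rational policy π within a factor $e^{\pm\zeta/2}$ of the greedy policy at $y$. Set $\mathsf P=P_\pi$, and obtain $\mathsf c$ by rounding $\langle\pi,r\rangle-\mathrm{KL}(\pi\|\mu)$ down by at most $\zeta/2$. Before rounding, $F(V)-G(V)$ is the KL divergence from π to the greedy policy at $V$, which gives the first two properties.

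This construction takes $\mathrm{poly}(L)$ arithmetic operations. Indeed, on $[\frac12,2]$, exp and log can be approximated within $2^{-b}$ using $(\log b)^{O(1)}$ operations, by the arithmetic-geometric mean and Newton's method (Brent, 1976; Borwein & Borwein, 1984). Repeated squaring and binary search on exponents reduce our arguments to this range, with $b=2^{\mathrm{poly}(L)}$.

### C.2 Local certificates

Fix a center $x\in[-1,R+1]^n$. Let $G$ be $F$ or a linearization. A *certificate* for $G$ is a tuple $(\lambda,y,A,s_0)$, with $s_0\in A\subseteq\mathcal S$, such that

- $x\le y\le x+\eta$, and $y=x$ outside $A$;
- $G(y)\le y+\lambda$, with equality on $A$;
- $y(s_0)=x(s_0)+\eta$, unless $A=\mathcal S$.

**Lemma C.1.** The map $F$ has a certificate. A certificate for a linearization can be computed with $O(n^4)$ operations.

*Proof.* For an irreducible kernel $\mathsf P$ and $A\ne\mathcal S$, let $T_A$ be the expected exit time from $A$. It vanishes outside $A$, and $\mathsf PT_A-T_A=-1$ on $A$.

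For $F$, let λ be the minimum of $\max(F(y)-y)$ over $x\le y\le x+\eta$. Take a minimizer with the least coordinate sum, and let $A$ be the set where the maximum is attained. Outside $A$ we have $y=x$, since otherwise, by monotonicity, a coordinate could be lowered. If $A\ne\mathcal S$ and $y<x+\eta$ on $A$, then adding a small multiple of $T_A$, computed for $P_y$, would lower the maximum. So a suitable $s_0$ exists.

For a linearization, start with $y=x$, $\lambda=\max(G(x)-x)$, and $A$ consisting of one maximizer. While $A\ne\mathcal S$, move to $(y+tT_A,\ \lambda-t)$. Here $t\ge0$ is the largest value preserving $y\le x+\eta$ and $G(y)\le y+\lambda$. Equality on $A$ is maintained. If $y$ reaches $x+\eta$ at some $s_0\in A$, stop. Otherwise add a newly tight state to $A$. There are at most $n$ rounds, each solving one linear system. □

Given $(A,s_0,\mathsf P)$, consider the chain on $A$ that follows $\mathsf P$ but is redirected to $s_0$ whenever it would leave $A$. Every state of $A$ leads to $s_0$, so this chain has a unique stationary distribution $d$. Define its *flows* $\phi(s,s')=d(s)\mathsf P(s,s')$, for $s\in A$ and $s'\in\mathcal S$. By stationarity,

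$$\sum_{s\in A}d(s)(\mathsf Pu-u)(s)=\sum_{s\in A,\ s'\notin A}\phi(s,s')\big(u(s')-u(s_0)\big).\tag{8}$$

This is nonpositive whenever $u\le u(s_0)$ outside $A$.

### C.3 Convergence across scales

Set $y_0=x$. For $i\ge0$, let $G_i$ be a linearization at $y_i$, with kernel $\mathsf P_i$, and let $(\lambda_i,y_{i+1},A_i,s_i)$ be its certificate.

**Lemma C.2.** Some $i\le2n^2(1+\log_2Z)+1$ satisfies $\lambda_i\ge\rho-2^{-Z}$.

*Proof.* Fix a certificate $(\lambda^\circ,y^\circ,A^\circ,s^\circ)$ for $F$. As in Appendix A, $\lambda^\circ\ge\rho$. Let $d_i$ and $\phi_i$ be the stationary distribution and flows of $(A^\circ,s^\circ,\mathsf P_i)$. Define

$$e=y^\circ-y_{i+1},\qquad\kappa_i=F(y^\circ)-G_i(y^\circ)\ge0,\qquad D_i=\sum_{s\in A^\circ}d_i(s)\kappa_i(s).$$

*Step 1: $0\le\lambda^\circ-\lambda_i\le D_i$.* On $A_i$, we have $(\mathsf P_i-I)(-e)\ge\lambda_i-\lambda^\circ$. If $A_i\ne\mathcal S$, then $-e\le0\le-e(s_i)$ outside $A_i$. So (8) gives $\lambda_i\le\lambda^\circ$. Similarly, on $A^\circ$,

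$$(\mathsf P_i-I)e\ge\lambda^\circ-\lambda_i-\kappa_i\ge-\kappa_i,\tag{9}$$

and $e\le e(s^\circ)$ outside $A^\circ$. So (8) gives $\lambda^\circ-\lambda_i\le D_i$.

*Step 2: the error varies little along large flows.* Let $u=(e-t)_+$ and $s\in A^\circ$. By (9),

$$(\mathsf P_iu-u)(s)\ \ge\ \begin{cases}-\kappa_i(s)+\sum_{s'}\mathsf P_i(s,s')\,(t-e(s'))_+,& e(s)>t,\\[2pt] \sum_{s'}\mathsf P_i(s,s')\,(e(s')-t)_+,& e(s)\le t.\end{cases}$$

The $d_i$-average of the left side is nonpositive by (8). Taking $t=e(s)$, and then $t\uparrow e(s)$, gives for every edge

$$\phi_i(s,s')\,|e(s')-e(s)|\le D_i.\tag{10}$$

*Step 3: a recursion.* Fix $s$, draw $a$ from the greedy policy at $y_{i+1}$, and let $X=(Pe)(s,a)-e(s)$. Then $|X|\le2\eta\le1$, and

$$\big(F(y^\circ)-F(y_{i+1})-P_{y_{i+1}}e\big)(s)=\log\mathbb E\exp(X)-\mathbb EX\le\mathbb EX^2.$$

By Jensen's inequality and the definition of a linearization,

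$$\kappa_{i+1}(s)\le2\zeta+\sum_{s'}P_{y_{i+1}}(s,s')\,(e(s')-e(s))^2.$$

All the kernels involved are entrywise within a factor $e^{\pm2\eta}$ of $P_x$. By the Markov chain tree theorem, a stationary probability is a ratio of sums of products of at most $n-1$ entries. Hence $\phi_i(s,s')$ and $d_{i+1}(s)P_{y_{i+1}}(s,s')$ are both within a factor $e^{4n\eta}\le2$ of the flow $\phi(s,s')$ of $(A^\circ,s^\circ,P_x)$, which does not depend on $i$. Using (10) and $|e|\le\eta$,

$$D_{i+1}\le2\zeta+8\sum_{\phi(s,s')>0}\min\Big\{\eta^2\phi(s,s'),\ \frac{D_i^2}{\phi(s,s')}\Big\}.\tag{11}$$

*Step 4: counting scales.* Let $z_i=-\log_2D_i$, and let Θ be the set of the at most $n^2$ numbers $-\log_2(\eta\phi(s,s'))$ with $\phi(s,s')>0$. As long as $D_i$ and $D_{i+1}$ exceed $2^{-Z}=4\zeta$, inequality (11) and $32n^2\eta\le1$ give

$$z_{i+1}\ge z_i+1+\operatorname{dist}(z_i,\Theta).$$

Also $z_0\ge0$, since $\kappa_0\le\eta+\zeta$.

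Suppose that $z_0,\dots,z_I$ are all below $Z$. Label each $i<I$ by a nearest point of Θ, the side of that point on which $z_i$ lies, and the integer $j$ with

$$2^j\le1+\operatorname{dist}(z_i,\Theta)<2^{j+1}.$$

Then $0\le j\le\log_2Z$. Two iterates with the same label would be less than $2^j$ apart, whereas the earlier one is followed by a step of at least $2^j$. So the labels are distinct, and $I\le2n^2(1+\log_2Z)$.

Thus $D_i\le2^{-Z}$ for some $i$ in the stated range, and Step 1 concludes. □

### C.4 The outer algorithm

Run the number of iterations given by Lemma C.2. Keep the certificate $(\lambda,y,A,s_0)$ with the largest λ, together with its linearization $G$ and kernel $\mathsf P$. Let $e=V^*-y$. Since $G\le F$,

$$\mathsf Pe-e\le\rho-\lambda\le2^{-Z}\quad\text{on }A.\tag{12}$$

If $A=\mathcal S$, Lemma 1 gives $\|e\|_{\rm sp}\le\eta/2$. Then $\|x-V^*\|_{\rm sp}\le3\eta/2\le\varepsilon$, and we accept $x$.

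Otherwise, let χ be the exit distribution from $A$ under $\mathsf P$, starting at $s_0$. It is obtained by solving a linear system. Lemma 1 applied to $-T_A$ gives $T_A\le(2/\theta)^n$. Summing (12) up to the exit time gives $\langle\chi,e\rangle-e(s_0)\le\eta/2$.

Let $g=\mathbf e_{s_0}-\chi$. The certificate gives $\langle g,y-x\rangle=\eta$, so

$$\langle g,V^*-x\rangle\ge\eta/2.$$

By binary search, round $g$ to a vector $\hat g$ of polynomial length with $\|\hat g-g\|_1\le\eta/(8(R+2))$. Since $\|g\|_1=2$, every $V$ in the cube $\|V-V^*\|_\infty\le\eta/16$ satisfies $\langle\hat g,V-x\rangle\ge\eta/4$. A center outside $[-1,R+1]^n$ is separated from this cube by a coordinate cut.

We have built an oracle that either accepts its query point or separates it from a fixed cube of side $\eta/8$. Given separating cuts, the central-cut ellipsoid method encloses that cube in an ellipsoid of any prescribed volume $v_0$, using a number of calls and bit operations polynomial in $n$, $\log R$ and $\log(1/v_0)$ (Grötschel et al., 1988, Theorem 3.2.1). Taking $v_0<(\eta/8)^n$ shows that some point is accepted after $\mathrm{poly}(L)$ calls.

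Each call uses $\mathrm{poly}(L)$ arithmetic operations and comparisons. By Allender et al. (2009), the whole computation can be simulated in polynomial time with a PosSLP oracle. □
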